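\documentclass[12pt]{article}
\title{The Approximability of Two-stage Steiner Tree\\ with Recourse and Revocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{url,hyperref}
\usepackage[linesnumbered,boxed,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbf{E}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}
\maketitle

\begin{abstract}
In two-stage optimization with recourse and revocation, a first-stage purchase can be returned at the loss of a $\sigma$ fraction of its price, and second-stage prices are inflated by $\lambda$. For rooted Steiner tree, Jiang obtained the ratio $O(1/\sigma)$, whereas a constant is achievable without revocation. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best possible ratio is
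\[
\Theta\left(\min\left\{\lambda,\ \frac{\log(1/\sigma)}{\log\log(1/\sigma)}\right\}\right)
\]
for all fixed $\lambda\ge1$ and small $\sigma$, with absolute hidden constants. The algorithm is randomized, needs only samples from the distribution, and runs in time polynomial in the graph size and $\lambda/\sigma$. The lower bound holds for a constant number of explicit scenarios. The same threshold holds for Steiner forest with explicit scenarios. For Steiner tree with edge-dependent ratios $\sigma_e\ge\sigma$, we obtain an $O((\log(1/\sigma)/\log\log(1/\sigma))^2)$-approximation. The algorithms rest on a spanner whose stretch and lightness are independent of the number of points once a backbone of small weight is contracted.
\end{abstract}

\section{Introduction}

\subsection{Two-stage optimization with recourse and revocation}
In a two-stage problem with recourse, a planner buys some resources knowing only the distribution of the demand, and completes the solution at inflated prices when the demand is revealed. For network design this uncertainty costs only a constant factor in approximability. Boosted sampling gives a $3.55$-approximation for rooted Steiner tree \cite{GPRS}, and there is a constant-factor algorithm for Steiner forest \cite{GK}.

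Jiang \cite{Jiang} added the option of revoking first-stage purchases for a partial refund. Equivalently, a resource can be reserved for a $\sigma$ fraction of its price, with the balance due only if it is used. He showed that set cover, vertex cover and facility location keep their approximation ratios up to constants. For Steiner tree he obtained $3.39+2(1-\sigma)/\sigma$, which deteriorates quickly as reservations become cheap. He left two questions. Can the guarantees of the recourse model be matched once revocation is allowed? And what can be done when $\sigma$ differs from one resource to another? We answer both for Steiner tree.

With cheap reservations, the first stage has to find a light graph that contains a short Steiner tree for a typical scenario. This is a spanner problem. Mansour and Peleg \cite{MP} used light spanners for network design with fixed plus linear costs. Barman, Chawla and Umboh \cite{BCU} preserved the Steiner trees of $g$ given sets within $O(\log g)$, in unweighted graphs covered by those sets. Tree embeddings \cite{FRT} give the ratio $O(\log n)$ for uniform $\sigma$ on $n$ vertices. For the related buy-at-bulk problem, Gholami and Hajiaghayi \cite{GH} achieve a ratio logarithmic in the number of terminal pairs, and Andrews \cite{Andrews} proved $\Omega(\log^{1/4-\epsilon}n)$ hardness in the uniform case unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. All these bounds grow with the instance, and they do not determine what happens for a given $\sigma$.

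\subsection{Our model}
We use the reservation form of the model and let the ratio depend on the edge.

\begin{model}[Rooted Steiner tree]\label{m:tree}
The input is a connected graph $G$ with weights $w_e>0$, a root $r$, ratios $\sigma_e\in(0,1]$, a factor $\lambda\ge1$, and a distribution on sets of clients. Put $c_e=\sigma_ew_e$. First an edge set $F_0$ is reserved. Then a scenario $S$ is drawn, and we choose $F_1\subseteq F_0$ and $F_2$ so that $F_1\cup F_2$ connects $S$ to $r$. The objective is to minimize
\[
c(F_0)+\E\big[(w-c)(F_1)+\lambda w(F_2)\big].
\]
\end{model}

The instance is \emph{uniform} if every $\sigma_e$ equals $\sigma$. This is Jiang's model; in this case, passing to the metric closure does not change the optimum. In general, $\smin$ and $\smax$ denote the extreme ratios. In the \emph{black-box} model the distribution is accessed through independent samples. Ratios of randomized algorithms are in expectation.

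Let $(F_0^*,F_1^*,F_2^*)$ be an optimal solution and $Z^*$ its cost. Since $F_1^*\subseteq F_0^*$,
\begin{equation}\label{e:opt}
c(F_0^*)+\lambda\E[w(F_2^*)]\le Z^*,\qquad \E[w(F_1^*)+\lambda w(F_2^*)]\le Z^*.
\end{equation}
In particular, reserving nothing and buying a $2$-approximate tree in the second stage is a $2\lambda$-approximation.

\subsection{Our result}
Write
\[
L(\sigma)=\frac{\ln(16/\sigma)}{\ln\ln(16/\sigma)}.
\]
\begin{enumerate}
\item Uniform instances have a randomized $O(\min\{\lambda,L(\sigma)\})$-approximation in the black-box model, in time polynomial in the graph size and $\lambda/\sigma$ (Theorem~\ref{t:alg}).
\item This is optimal up to an absolute constant. For every fixed $\sigma$ and $\lambda$ for which $\min\{\lambda,L(\sigma)\}$ exceeds an absolute constant, approximation within $\Omega(\min\{\lambda,L(\sigma)\})$ is NP-hard (Theorem~\ref{t:hard}). So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the answer to Jiang's first question is negative.
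\item Non-uniform instances have a randomized $O(L(\smin)^2)$-approximation in the black-box model, in time polynomial in the graph size and $\lambda/\smin$ (Theorem~\ref{t:alg}).
\item The bounds in items 1 and 2 also hold for uniform Steiner forest with explicitly listed scenarios (Theorem~\ref{t:forest}). Uniform Steiner tree with independent clients has a constant-factor approximation (Theorem~\ref{t:ind}).
\end{enumerate}
Section 2 constructs the spanner, Section 3 gives the algorithms, and Section 4 proves the lower bound.

\section{A spanner with a cheap backbone}
Let $(V,d)$ be a finite metric space whose minimum spanning tree has length $M$. A set $H$ of pairs is viewed as a graph, with total length $d(H)$ and shortest-path distance $d_H$. Graphs of high girth show that the stretch and lightness of a spanner cannot both be independent of $|V|$. In our problem, however, a scenario can afford to pay for about a $\sigma$ fraction of the reserved graph whether it needs it or not. We therefore set aside a small \emph{backbone} and do not count its edges in the stretch.

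\subsection{Few relevant points at every scale}
A \emph{scale} is a number $\ell=16^i\ell_0$, where $\ell_0$ is the smallest distance and $i\ge0$ runs until $\ell$ first reaches the diameter. We pay for all scales with one decreasing potential. This strategy comes from the light spanners of Chechik and Wulff-Nilsen \cite{CW} and Le and Solomon \cite{LS}. We give a direct proof of the form we need.

\begin{lemma}\label{l:scales}
In polynomial time we can find a graph $H_0$ on $V$ and a set $N_\ell\subseteq V$ for each scale, with $d(H_0)\le2M$ and $\sum_\ell\ell|N_\ell|\le3M$, such that the following holds. If $d(u,v)\le\ell$, then either $d_{H_0}(u,v)\le8\ell$, or both $u$ and $v$ are within $H_0$-distance $13\ell$ of $N_\ell$.
\end{lemma}

\begin{proof}
We maintain an auxiliary tree $T$, whose edges are real intervals, and an \emph{anchor} $a(v)\in T$ for each $v\in V$. Initially $T$ and $H_0$ are the minimum spanning tree and $a(v)=v$. The scales are processed in increasing order. At the start of scale $\ell$ we will have
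\begin{equation}\label{e:inv}
d_{H_0}(u,v)\le d_T(a(u),a(v))+\ell\qquad\text{for all }u,v\in V.
\end{equation}

\emph{Trimming.} If $T$ has diameter at most $2\ell$, replace it by its center and put $b=0$. Otherwise keep only the points that are midpoints of paths of length $2\ell$. They form a subtree; let $b$ be its number of leaves. Every removed point is within $\ell$ of this subtree, and a removed path of length $\ell$ hangs from each of its leaves. So $T$ loses length at least $b\ell$. Move each anchor to the nearest remaining point. Now \eqref{e:inv} holds with additive term $3\ell$.

\emph{Choosing $N_\ell$.} Call a pair $uv$ \emph{open} if $d(u,v)\le\ell$ and $d_T(a(u),a(v))>5\ell$. Let $N_\ell$ be a maximal set of endpoints of open pairs whose anchors are pairwise more than $10\ell$ apart. The asserted alternative follows at once, and it persists because $H_0$ only grows.

\emph{Shortening.} The closed balls $K_x\subseteq T$ of radius $5\ell$ around $a(x)$, for $x\in N_\ell$, are disjoint. At most $2b$ of them contain a leaf or a branch point. Each of the others is an unbranched interval with midpoint $a(x)$. For each such $x$ fix an open pair $xy(x)$, and draw an arc from $x$ to another such point $x'$ if $a(y(x))\in K_{x'}$. Note that $a(y(x))\notin K_x$. A loopless digraph of out-degree at most one is $3$-colorable, so there is an independent set $N'$ with $|N_\ell|\le2b+3|N'|$.

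For each $x\in N'$ in turn, add the pair $xy(x)$ to $H_0$, and add to $T$ an edge of length $4\ell$ from $a(x)$ to $a(y(x))$. By independence, earlier steps have neither touched $K_x$ nor deleted $a(y(x))$. Hence the new cycle runs through one half of $K_x$. Delete the interior of that half. The result is a tree, shorter by $\ell$. When all of $N'$ is done, move the anchors in the deleted half of each $K_x$ to $a(x)$.

To restore \eqref{e:inv}, let $T^+$ be the trimmed tree together with all the new edges. Consider the anchors before their last move. A path in $T^+$ between two anchors consists of $j$ new edges and $j+1$ old segments between anchors. In $H_0$, each segment can be followed with excess $3\ell$, and each new edge can be replaced by a pair of length at most $\ell$. The total excess is at most $3\ell(j+1)-3\ell j=3\ell$. The new tree lies in $T^+$, and the anchors moved by at most $5\ell$. So the additive term is now at most $13\ell\le16\ell$.

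During this scale, $T$ loses length at least $(b+|N'|)\ell\ge\ell|N_\ell|/3$, and $H_0$ gains length at most $|N'|\ell$. The total loss is at most $M$, which gives both bounds. Each scale adds $O(|V|)$ nodes to $T$, so the running time is polynomial.
\end{proof}

\subsection{Growing balls}
Fix an integer $k\ge1$ and a number $q\ge2$. Start with $H=H_0$ and $B=\emptyset$. For each scale $\ell$, let $\Gamma$ be the graph on $N_\ell$ that joins points at distance at most $27\ell$. We run the usual ball growing \cite{PS} on $\Gamma$, but stop at radius $k$.

While vertices remain, choose one, say $x$, and let $A_j$ be its ball of $j$ hops in the remaining graph.
\begin{itemize}
\item If $|A_{j+1}|\le q|A_j|$ for some $0\le j<k$, add a breadth-first tree of $A_{j+1}$ to $H$ and remove $A_j$.
\item Otherwise $|A_k|>q^k$. Add a breadth-first tree of $A_k$ to $H$ and remove $A_k$. Call this ball \emph{large} and call $x$ a \emph{hub}.
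\end{itemize}
Afterwards, for every vertex adjacent in $\Gamma$ to some large ball, add one such edge to $H$. Finally, add to $B$ a spanning forest of the graph on the hubs that joins two hubs at distance at most $27(2k+3)\ell$.

This scale adds at most $(q+1)|N_\ell|$ edges of length at most $27\ell$ to $H$. It adds at most $q^{-k}|N_\ell|$ edges of length $O(k\ell)$ to $B$.

Consider an edge $xy$ of $\Gamma$, where $x$ is removed no later than $y$. If the ball that removes $x$ is not large, its breadth-first tree joins $x$ to $y$ in at most $2k$ hops. If it is large, then $x$ and $y$ each reach a hub within $k+1$ hops of $H$, and these hubs are connected in $B$.

Now take any $u\ne v$, and the scale with $\ell/16<d(u,v)\le\ell$. By Lemma~\ref{l:scales}, either $d_{H_0}(u,v)\le8\ell$, or $u$ and $v$ are within $H_0$-distance $13\ell$ of two points of $N_\ell$. These points are equal or adjacent in $\Gamma$. This bounds the stretch, and summing over the scales bounds the lengths. We have proved the following.

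\begin{theorem}\label{t:spanner}
For every finite metric $(V,d)$, integer $k\ge1$ and $q\ge2$, we can find in polynomial time graphs $H$ and $B$ on $V$ with
\[
d(H)=O(q)M,\qquad d(B)=O(kq^{-k})M,
\]
such that any $u,v\in V$ are joined by a path in $H\cup B$ whose edges outside $B$ have total length $O(k)\,d(u,v)$. If $q^k\ge|V|$, then $B=\emptyset$.
\end{theorem}

\section{Improved approximation algorithms}
Throughout this section,
\[
q=\left\lceil 2\ln^{1/3}(16/\smin)\right\rceil,\qquad k=1+\lceil\log_q(1/\smin)\rceil.
\]
Thus $q^{1-k}\le\smin$, and both $k$ and $q^2$ are $O(L(\smin))$.

\subsection{Approximation algorithm for Steiner tree}
On a uniform instance the algorithm is simple. Like Jiang's sampling heuristic, it draws $\lceil\lambda/\sigma\rceil$ scenarios. It then reserves the spanner of Theorem~\ref{t:spanner} on their union, where Jiang reserves a tree. Non-uniform ratios require several sample sizes, each with its own metric, somewhat as in \cite{CK}. We treat both cases together.

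Choose numbers $1/\smax=m_0\le m_1\le\dots\le m_J=\lambda/\smin$, with $J\ge1$, so that every step $j$ is either
\[
\text{\emph{short}: } m_j\le qm_{j-1},\qquad\text{or \emph{long}: } 1/\smin\le m_{j-1}\le m_j\le\lambda/\smax.
\]
With $R=\smax/\smin$, this can be done with $J\le1+2\lceil\log_qR\rceil$. If $\lambda\ge R$, use one long step from $1/\smin$ to $\lambda/\smax$ and short steps elsewhere. Otherwise $m_J/m_0<R^2$, and short steps suffice. Define prices
\[
p_j(e)=\min\{w_e+m_jc_e,\ \lambda w_e\},
\]
and let $d_j$ be the shortest-path metric of $p_j$. Then $w\le p_0\le\dots\le p_J=\lambda w$ and $p_0\le2w$.

\begin{algorithm}[h]
\caption{Reserving spanners on samples}
Draw $\lceil m_J\rceil$ scenarios. Let $D_0=\{r\}$. For $j\ge1$, let $D_j$ consist of $r$ and the clients of the first $\lceil m_j\rceil$ samples\;
For $j=1,\dots,J$, apply Theorem~\ref{t:spanner} to $(D_j,d_{j-1})$ to get $H_j$ and $B_j$. Realize their pairs as $p_{j-1}$-shortest paths in $G$\;
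For each $j$, reserve all edges of $B_j$, and those edges of $H_j$ with $w_e+m_{j-1}c_e\le\lambda w_e$\;
\end{algorithm}

In the second stage, any edge $e$ of $H_j$ can be used for at most $p_{j-1}(e)$. Indeed, it costs at most $w_e$ if it was reserved, and $p_{j-1}(e)=\lambda w_e$ if it was not.

When $S$ is revealed, compute for each $0\le j\le J$ a forest $A_j$ on $S\cup D_j$ of minimum $d_j$-length in which each tree has exactly one vertex of $D_j$. This is a minimum spanning tree computation with $D_j$ contracted. For $v\in S$, let $\pi_j(v)$ be the vertex of $D_j$ in the tree of $v$.

Buy $A_J$ by recourse, which connects each $v$ to $\pi_J(v)$, and pay for every $B_j$. For each $j\ge1$, double every component of $A_j\cup A_{j-1}$ and shortcut it to a path through its vertices in $D_j$. Replace each step of this path by the path in $H_j\cup B_j$ given by Theorem~\ref{t:spanner}. Since $D_{j-1}\subseteq D_j$, this connects $\pi_j(v)$ to $\pi_{j-1}(v)$ for every $v\in S$. Since $\pi_0(v)=r$, the solution is feasible.

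\subsection{Analysis}
For $N$ independent scenarios, the union of their optimal second-stage solutions connects all their clients to $r$. Charge $m_jc_e$ only once for each edge of $F_0^*$. By \eqref{e:opt}, the union has expected $p_j$-price at most $(m_j+N)Z^*$. A minimum spanning tree costs at most twice a Steiner tree, so
\begin{equation}\label{e:mst}
\E[\text{$d_j$-length of a minimum spanning tree on $r$ and $N$ samples}]\le2(m_j+N)Z^*.
\end{equation}

\begin{lemma}\label{l:attach}
For every $j$, $\E[d_j(A_j)]\le4Z^*$.
\end{lemma}
\begin{proof}
For $j=0$ this follows from $p_0\le2w$ and \eqref{e:opt}. For $j\ge1$ we use the symmetry argument of boosted sampling \cite{GPRS}. The scenario $S$ and the samples forming $D_j$ are $N=\lceil m_j\rceil+1$ independent scenarios. Root a minimum spanning tree of $S\cup D_j$ at $r$. Charge each scenario for the parent edges of the non-root clients that occur in it alone. The edges charged to $S$ attach $S$ to $D_j$. By symmetry and \eqref{e:mst}, their expected length is at most $2(m_j+N)Z^*/N\le4Z^*$.
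\end{proof}

\begin{lemma}\label{l:M}
Let $M_j$ be the length of a minimum spanning tree of $(D_j,d_{j-1})$. Then $\E[M_j]\le6qm_{j-1}Z^*$.
\end{lemma}
\begin{proof}
Note that $\lceil m_j\rceil\le2m_j$. For a short step, use $d_{j-1}\le d_j$ and \eqref{e:mst}. For a long step, $p_{j-1}\le2m_{j-1}c$. The set $D_j$ is connected by $F_0^*$ together with the sets $F_2^*$ of its samples. Hence
\[
\E[M_j]\le4m_{j-1}\big(c(F_0^*)+2m_j\smax\E[w(F_2^*)]\big)\le8m_{j-1}Z^*.\qedhere
\]
\end{proof}

Step $j$ incurs three costs.
\begin{itemize}
\item An edge reserved for $H_j$ has $c_e\le p_{j-1}(e)/m_{j-1}$. These reservations cost $O(q)M_j/m_{j-1}$, which is $O(q^2)Z^*$ in expectation.
\item Reserving and paying for $B_j$ costs $w(B_j)$. Since $m_{j-1}\smin\le\lambda$, we have $p_{j-1}\ge m_{j-1}\smin w$. So $\E[w(B_j)]=O(kq^{1-k}/\smin)Z^*=O(k)Z^*$.
\item The edges of $H_j$ used in the second stage cost $O(k)\big(d_j(A_j)+d_{j-1}(A_{j-1})\big)$, which is $O(k)Z^*$ in expectation.
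\end{itemize}
The recourse forest costs $d_J(A_J)$. Therefore the expected total is $O(J\cdot L(\smin))Z^*$. In the uniform case $J=1$, and in general $J=O(L(\smin))$. When $\lambda$ is small we reserve nothing instead. We conclude:

\begin{theorem}\label{t:alg}
In the black-box model, Model~\ref{m:tree} has a randomized approximation algorithm that runs in time polynomial in the graph size and $\lambda/\smin$. Its ratio is $O(\min\{\lambda,L(\sigma)\})$ on uniform instances and $O(\min\{\lambda,L(\smin)^2\})$ in general.
\end{theorem}

On a uniform instance with $n$ vertices and $\sigma<1/n$, we may choose $q$ and $k$ with $1/n$ in place of $\sigma$. The backbone is then empty, and the ratio is $O(\log n/\log\log n)$.

\subsection{The Steiner forest problem}
\begin{model}[Steiner forest]\label{m:forest}
This is the uniform case of Model~\ref{m:tree}, except that a scenario is a set of vertex pairs and each pair must be connected. The scenarios and their probabilities are listed explicitly.
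\end{model}

Inequalities \eqref{e:opt} still hold, and so does the $2\lambda$-approximation, by \cite{AKR}. The recourse problem with first-stage prices $\sigma w$ and second-stage prices $\lambda w$ has optimum at most $Z^*$. So the constant-factor algorithm of Gupta and Kumar \cite{GK} gives an edge set $F$ and recourse sets $R_S$, with $F\cup R_S$ feasible for $S$ and
\[
\sigma w(F)+\lambda\E[w(R_S)]=O(Z^*).
\]

Contract each component of $F$, including isolated vertices, to a node $v$, and let $\phi_v$ be its weight. The clustering algorithm of Bateni, Hajiaghayi and Marx \cite[Section 3, Lemmas 7 and 8]{BHM} finds in polynomial time a forest $F'$ and numbers $y_{K,v}\ge0$, for node sets $K\ni v$, such that:
\begin{itemize}
\item $w(F')\le2\sum_v\phi_v$, and $\sum_Ky_{K,v}=\phi_v$ for every $v$;
\item for every edge $e$, the numbers $y_{K,v}$ with $e$ leaving $K$ sum to at most $w_e$;
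\item $F'$ connects $u$ and $v$ if $y_{K,v}>0$ and $y_{K',u}>0$ for some $K,K'\supseteq\{u,v\}$.
\end{itemize}
Say that an edge set $Y$ \emph{exhausts} $v$ if it has an edge leaving every $K$ with $y_{K,v}>0$. By the first two properties, the exhausted components have total weight at most $w(Y)$. By the third, two unexhausted nodes that are connected by $Y$ are connected by $F'$.

Apply Theorem~\ref{t:spanner} to the vertex set of each component of $F\cup F'$, with the shortest-path metric of $G$. Reserve $F$ and all the resulting graphs. Since $w(F\cup F')\le3w(F)$, the reservations and the full price of the backbones amount to $O(q+k)\sigma w(F)$.

Given $S$, let $T_S$ be a $2$-approximate Steiner forest for $S$, and put $Y=T_S\cup R_S$. Let $X$ be the union of the components of $F$ exhausted by $Y$. Buy $R_S$ and pay for $X$. Call a vertex \emph{live} if its component of $F$ is unexhausted. The live vertices of any one component of $Y\cup X$ lie in a single component of $F\cup F'$. Connect them through its spanner, by doubling and shortcutting as before. Over all components this costs $O(k)w(Y\cup X)=O(k)w(Y)$, and $\E[w(Y)]=O(Z^*)$.

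For feasibility, take a pair $st$ of $S$ and an $s$--$t$ path in $F\cup R_S$. If the path has no live vertex, it lies in $R_S\cup X$. Otherwise, its parts before the first live vertex and after the last one lie in $R_S\cup X$. Since $T_S$ joins $s$ to $t$, those two live vertices are in the same component of $Y\cup X$, so we have connected them.

\begin{theorem}\label{t:forest}
Model~\ref{m:forest} has a polynomial-time $O(\min\{\lambda,L(\sigma)\})$-approximation.
\end{theorem}

Rooted Steiner tree is a special case of Steiner forest, so the lower bound of Section 4 applies here as well.

\subsection{Independent clients}
Return to uniform Steiner tree, and suppose that the clients appear independently of each other. Here we can use the sampling argument known from a priori optimization \cite{ST}.

Let $d$ be the shortest-path metric of $w$, and let $D'\subseteq D_1$ consist of $r$ and the first sample. By \eqref{e:opt}, minimum spanning trees of $D'$ and $D_1$ have expected lengths at most $2Z^*$ and $4Z^*/\sigma$. Every connected rooted graph has a spanning tree, computable in polynomial time, that weighs at most three times the minimum and stretches distances from the root by at most two \cite{KRY}. Reserve such a tree for $D_1$ with $D'$ contracted to the root. Also reserve a minimum spanning tree of $D'$.

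Given $S$, buy $A_1$ by recourse and pay for the tree on $D'$. For each tree of $A_1$ that contains a client, pay for the reserved path from its vertex of $D_1$ to $D'$. These paths cost at most $2d(A_1)+2\sum_{v\in S}d(v,D')$. Conditioned on $v\in S$, the set $S\cup\{r\}\setminus\{v\}$ has the distribution of $D'\setminus\{v\}$. Hence
\[
\E\sum_{v\in S}d(v,D')\le\E\sum_{v\in S\setminus\{r\}}d\big(v,S\cup\{r\}\setminus\{v\}\big)\le2Z^*,
\]
because the middle sum is at most the length of a minimum spanning tree of $S\cup\{r\}$. With Lemma~\ref{l:attach}, this gives:

\begin{theorem}\label{t:ind}
Uniform instances of Model~\ref{m:tree} with independent clients have a randomized $O(1)$-approximation, in time polynomial in the graph size and $\lambda/\sigma$.
\end{theorem}

\section{A matching lower bound}
As in Andrews \cite{Andrews}, we turn each accepted answer of a label cover constraint into a path, and arrange these paths with few short cycles. Two difficulties remain, because we need paths of constant length and a single ratio $\sigma$.

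First, a missing edge can be bypassed along the paths of another demand. We control this with a closure argument of the kind used in proof complexity \cite{AR}. Second, the auxiliary edges that join the label edges are far too numerous to reserve. We make many copies of the instance share them, in the spirit of partite amalgamation \cite{NR}, and prove that the sharing creates no useful shortcut.

\subsection{Label cover}
\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{t:lc}
There is a constant $\gamma\in(0,1)$ such that the following holds for every fixed $\Delta=15^t$. Suppose we are given a $\Delta$-regular bipartite graph with sides $U$ and $U'$, and for each edge (constraint) a list of $\Delta$ accepted pairs of labels from $[\Delta]$, with repetitions allowed. It is NP-hard to distinguish whether some labeling satisfies all constraints, or every labeling satisfies at most a $\Delta^{-\gamma}$ fraction.
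\end{theorem}
This is the $t$-fold repetition of the clause--variable game for 3SAT-5. That game has degrees $3^t$ and $5^t$, and $7^t$ accepted pairs per constraint. Replacing each vertex by as many copies as its degree makes it $15^t$-regular without changing its value. We color the constraints with $[\Delta]$ so that each color class is a perfect matching.

Fix an even constant $h\ge96/\gamma$. Let $\rho$ be an integer larger than a suitable absolute constant; the gap will be $\Omega(\rho)$. Let $\Delta$ be the least power of $15$ with $\Delta^{\gamma/8}\ge\rho$, and put $\eta=\Delta^{-\gamma/8}$. Note that $\Delta=\rho^{O(1)}$.

\subsection{A finite template}
Take $2h+1$ disjoint layers, numbered $0,\dots,2h$, each consisting of $N$ \emph{names}. A \emph{slot} is a pair of names in consecutive layers. A \emph{route} is a path of $2h$ slots from layer $0$ to layer $2h$. Its first $h$ slots form its \emph{left half}, and the rest form its \emph{right half}.

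A \emph{fan} consists of a color in $[\Delta]$ and $\Delta$ numbered routes that have a common source and a common sink and are otherwise disjoint. A \emph{chain} is a sequence of at most $\rho+1$ distinct fans in which each fan after the first shares a slot with an earlier one.

\begin{lemma}\label{l:template}
There are a multiple $N$ of $\Delta$ and a family $\mathcal F$ of fans such that:
\begin{enumerate}
\item[(a)] $|\mathcal F|\ge0.9\Delta N^2$, each color has at most $N^2$ fans, and each slot lies in at most $\Delta^4$ fans.
\item[(b)] For every integer $s$ with $N^2/\Delta\le s\le\eta N^2$, a set of at most $2s$ slots contains the left halves of fewer than $s$ routes of $\mathcal F$. The same holds for right halves.
\item[(c)] In every chain, each fan after the first has exactly two names in common with the union of the earlier fans.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $N^2$ fans of each color, choosing all sources, sinks and inner names independently and uniformly in their layers. For now, allow names to repeat within a fan. We keep $\rho$ fixed and take $N$ large.

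For (b), fix a set of $2s$ slots. A left half has $h/2$ disjoint slots that avoid the source, and these are independent over all routes. So $s$ given left halves all lie in the set with probability at most $(2\eta)^{hs/2}$. Since $\eta^{h/2}\le\Delta^{-6}$, the failure probability for this $s$ is at most
\[
\binom{2hN^2}{2s}\binom{\Delta^2N^2}{s}(2\eta)^{hs/2}
\le\big(e^3h^2\Delta^5(2\eta)^{h/2}\big)^s\le100^{-s}.
\]
Right halves are symmetric. Thus (b) holds with probability at least $0.9$, and it survives the deletion of fans.

Call a set of $j\le\rho+1$ fans \emph{crowded} if, when their names are drawn one at a time, at least $2j-1$ draws repeat an earlier name. A given set is crowded with probability $O_\rho(N^{-(2j-1)})$, and there are $O_\rho(N^{2j})$ sets. Delete all fans in crowded sets, which is $O_\rho(N)$ fans in expectation. The case $j=1$ makes the routes of each remaining fan internally disjoint. In a chain, each fan after the first repeats at least two names, so (c) follows.

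Also delete each fan that has a slot used by at least $\Delta^4$ other fans. The expected number of other fans through a given slot is at most $\Delta^2$, so a fan is deleted for this reason with probability at most $2h\Delta\cdot\Delta^{-2}$. In all, the expected fraction deleted is below $0.01$. By Markov's inequality, (a) holds with probability at least $0.9$.
\end{proof}

We also need a finite set $\Omega$ of \emph{copies} and, for each name $x$, a partition of $\Omega$ into blocks of size $\Delta^3$. Write $[z]_x$ for the block that contains $z$, tagged with $x$. We require that the incidence graph $I$ between copies and tagged blocks have girth greater than $2\rho+4$.

To obtain these, take the free product of cyclic groups of order $\Delta^3$, one for each name. A free product of finite groups is residually finite \cite{Gruenberg}. So it has a finite quotient $\Omega$ in which no nonempty reduced word of at most $\rho+2$ syllables becomes trivial. Partition $\Omega$ into the left cosets of each factor. A cycle of length $2j$ in $I$ would give a trivial reduced word of $j$ syllables, so the girth is as required.

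The family $\mathcal F$ and the set $\Omega$ depend only on $\rho$. They are constants of the reduction.

\subsection{The instance}
\textbf{The base graph.} A \emph{type} is a pair $(u,a)$ with $u\in U\cup U'$ and $a\in[\Delta]$. Types with $u\in U$ go with the slots between layers $0$ and $h$, and types with $u\in U'$ go with the other slots. For each type and each slot on its side, create a \emph{link}. This is an edge with two new endpoints, which bear the two names of the slot.

A \emph{demand} $\delta$ consists of a constraint $uu'$ and a fan of the same color. It has two new vertices $s_\delta$ and $t_\delta$, bearing the source and sink names of the fan. If $(a,a')$ is the $i$th accepted pair of $uu'$, follow the $i$th route of the fan, taking the links of type $(u,a)$ on its left half and of type $(u',a')$ on its right half. Join $s_\delta$, these $2h$ links and $t_\delta$ into a path by $2h+1$ new edges, called \emph{connectors}. Each connector joins two vertices with the same name. We call this path a \emph{track} of $\delta$. Links on no track are discarded.

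\textbf{Sharing the connectors.} For a base vertex $v$ with name $x$ and a copy $z$, put $v^z=(v,[z]_x)$. These are the vertices of $G$. For every base edge $vv'$ and every $z$, there is an edge $v^zv'^z$ of weight $1$. A link gives $|\Omega|$ distinct edges, since $I$ has no $4$-cycle. A connector gives only $|\Omega|/\Delta^3$. Finally, add a root $r$, joined to every vertex $s_\delta^z$ by an edge of weight $\rho$.

A demand through a link is determined by its fan, because the color identifies the constraint at the vertex $u$ of the link's type. So by (a), the degrees in $G-r$ are at most $2\Delta^4$.

\textbf{The scenarios.} A \emph{star} is a demand $\delta$ together with a block $b$ for its source name. Its center is $(s_\delta,b)$, and its clients are the $\Delta^3$ distinct vertices $t_\delta^z$ with $z\in b$. Each pair $(\delta,z)$ belongs to exactly one star. Assume that
\begin{equation}\label{e:par}
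\rho\le\lambda\qquad\text{and}\qquad(2\Delta^4)^{\rho+8h+3}\le1/\sigma.
\end{equation}
Greedy coloring then splits the stars into $m=\lceil\Delta/\sigma\rceil$ classes, possibly empty, so that the centers in a class are more than $\rho+8h+2$ apart in $G-r$. The clients of each class form one scenario, of probability $1/m$. Tracks have length $4h+1$, so clients of different stars in a scenario are more than $\rho$ apart in $G-r$.

\subsection{Analysis}
Put $W=|U|N^2|\Omega|$. By (a), the number of pairs $(\delta,z)$ lies between $0.9\Delta W$ and $\Delta W$.

\begin{lemma}\label{l:yes}
If some labeling satisfies all constraints, then $Z^*\le(6h+3)\sigma W$.
\end{lemma}
\begin{proof}
Reserve, in every copy, the links whose types agree with the labeling. They weigh at most $2hW$. Reserve also all connectors and root edges. They weigh at most $\Delta W\big((2h+1)\Delta+\rho\big)/\Delta^3\le W$. A star is connected by its root edge and one reserved track per client, at a cost of at most $4h+2$ per client. So the expected second-stage cost is at most $(4h+2)\Delta W/m\le(4h+2)\sigma W$.
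\end{proof}

Now suppose that every labeling satisfies at most a $\Delta^{-\gamma}$ fraction of the constraints. Fix a reservation $F_0$ with $w(F_0)\le\rho W$. For a copy $z$ and a type $\tau$, let $F_{z,\tau}$ be the set of slots whose link of type $\tau$ is reserved in copy $z$. Then $\sum_{z,\tau}|F_{z,\tau}|\le\rho W$. Call $(z,\tau)$ \emph{heavy} if $|F_{z,\tau}|>\eta N^2$, and \emph{light} otherwise.

We enlarge each $F_{z,\tau}$ to a set $X_{z,\tau}$. In the heavy case, take all slots on the side of $\tau$. In the light case, as long as some half-route on that side has exactly one slot missing, add that slot. Put $s=\max\{|F_{z,\tau}|,N^2/\Delta\}$. Each step completes a new half-route, so by (b) there are fewer than $s$ steps. By (b) again, $X_{z,\tau}$ contains fewer than $s$ half-routes.

Call a link of type $\tau$ \emph{$z$-available} if its slot lies in $X_{z,\tau}$. By construction,
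\begin{equation}\label{e:closed}
\text{if all links of a track except possibly one are $z$-available, then all are.}
\end{equation}
Call $(\delta,z)$ \emph{served} if all links of some track of $\delta$ are $z$-available.

\begin{lemma}\label{l:count}
At least $\Delta W/2$ pairs $(\delta,z)$ are unserved.
\end{lemma}
\begin{proof}
First count the pairs served by a track with a light type. Given $(z,\tau)$, the route determines the demand. So there are at most
\[
\sum_{z,\tau}\big(|F_{z,\tau}|+N^2/\Delta\big)\le(\rho+2)W
\]
such pairs.

Next count the pairs served by a track whose two types are both heavy. The number of heavy $(z,\tau)$ is at most $\rho W/(\eta N^2)\le\Delta^{\gamma/4}|U||\Omega|$. Call $(z,u)$ \emph{overloaded} if $u$ has more than $\Delta^{\gamma/3}$ heavy labels in copy $z$. At most $\Delta^{-\gamma/12}|U||\Omega|$ pairs $(z,u)$ are overloaded, and each vertex $u$ is involved in at most $\Delta N^2$ demands. This accounts for at most $\Delta^{-\gamma/12}\Delta W$ pairs $(\delta,z)$.

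For the rest, fix $z$ and give each vertex a uniformly random heavy label, if it has one. A constraint with no overloaded end and with an accepted pair of heavy labels is satisfied with probability at least $\Delta^{-2\gamma/3}$. So such constraints form at most a $\Delta^{-\gamma/3}$ fraction of all constraints. Over all $z$, they account for at most $\Delta^{-\gamma/3}\Delta W$ pairs.

For large $\rho$, the three bounds sum to less than $0.4\Delta W$.
\end{proof}

\begin{lemma}\label{l:isolated}
If a path $P$ of at most $\rho$ reserved edges in $G-r$ joins $t_\delta^z$ to another client of the star of $(\delta,z)$, then $(\delta,z)$ is served.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the source and sink names of $\delta$. Then $P$ ends at $t_\delta^{z'}$ for some $z'\in[z]_x\setminus\{z\}$.

\emph{The demands along $P$.} Project $P$ to a walk in the base graph. Let $\delta_1=\delta,\delta_2,\dots,\delta_j$ be the demands whose connectors it uses, in order of first use. Then $j\le\rho+1$, every link of the walk belongs to one of these demands, and each $\delta_i$ with $i>1$ shares a link $g_i$ with an earlier demand.

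We claim that their fans form a chain, and that distinct links of these demands have distinct slots. Suppose this holds for $\delta_1,\dots,\delta_{i-1}$. If $\delta_i$ had the same fan as an earlier $\delta_{i'}$, then $\delta_{i'}$ would have a link in the slot of $g_i$, and by induction that link would be $g_i$. Their constraints would share a vertex and have the same color, which forces $\delta_i=\delta_{i'}$. So the fan of $\delta_i$ is new. By (c), it meets the earlier fans only in the two names of $g_i$. This proves the claim.

We may thus identify these links with their slots. Let $K_i$ be the graph on names formed by the first $i$ fans. It arises from $K_{i-1}$ by gluing on one fan along the single edge $g_i$.

\emph{Staying in one copy.} Map each vertex of $P$ to its tagged block. A connector does not change the block. A link in copy $\zeta$ moves between two different blocks through $\zeta$ in $I$. So we get a walk in $I$ from $[z]_y$ to $[z']_y$ with at most $2\rho$ edges. Erase closed subwalks based at blocks until no block is repeated.

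By the girth of $I$, the union of this walk and the path
\[
[z]_y,\ z,\ [z]_x,\ z',\ [z']_y
\]
is a tree. Root it at $z$. The walk starts at a child of $z$ and ends below the child $[z]_x$. From a child of $z$ other than $[z]_x$, it must next go to $z$, since after descending it would have to visit that child again. So until it reaches $[z]_x$, it uses only links in copy $z$. Hence $K_j$ contains a simple $y$--$x$ path of $z$-available links.

\emph{Removing detours.} Suppose that such a path lies in $K_i$ but not in $K_{i-1}$, with $i>1$. Then it has a subpath that joins the two ends of $g_i$ inside the $i$th fan and avoids $g_i$. This subpath contains all the other links of the track of $\delta_i$ through $g_i$. By \eqref{e:closed}, $g_i$ is $z$-available, so we can replace the subpath by $g_i$ and obtain a path in $K_{i-1}$. Eventually we obtain a simple $y$--$x$ path in $K_1$, and its links are those of a track of $\delta$.
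\end{proof}

Give each edge its second-stage price, which is $(1-\sigma)w_e\ge w_e/2$ if it is reserved and $\lambda w_e$ otherwise. Let $(\delta,z)$ be unserved, and consider the scenario that contains its star. Take any path from $t_\delta^z$ to the root or to another client of this scenario. By Lemma~\ref{l:isolated} and the separation of stars, the path contains a root edge, or an unreserved edge, or more than $\rho$ edges. In each case its price is at least $\rho/2$.

So within a scenario, the open balls of radius $\rho/4$ around the clients of unserved pairs, measured in price, are disjoint and avoid $r$. A feasible solution pays at least $\rho/4$ inside each ball. By Lemma~\ref{l:count} and $m\le2\Delta/\sigma$, the expected second-stage cost is at least
\[
\frac1m\cdot\frac{\Delta W}{2}\cdot\frac\rho4\ge\frac{\rho\sigma W}{16}.
\]
If instead $w(F_0)>\rho W$, the first stage alone costs more than this. Comparing with Lemma~\ref{l:yes}, the gap is at least $\rho/(96h+48)$.

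It remains to choose $\rho$. The logarithm of $(2\Delta^4)^{\rho+8h+3}$ is $O(\rho\log\rho)$. So for a small absolute constant $\theta>0$, the value $\rho=\lfloor\min\{\lambda,\theta L(\sigma)\}\rfloor$ satisfies \eqref{e:par} whenever it is large enough. For fixed $\sigma$ and $\lambda$, the reduction is deterministic and takes polynomial time. We conclude:

\begin{theorem}\label{t:hard}
There is an absolute constant $c_0>0$ with the following property. Fix rational $\sigma\in(0,1]$ and $\lambda\ge1$ such that $\alpha=c_0\min\{\lambda,L(\sigma)\}>1$. Then it is NP-hard to approximate the uniform case of Model~\ref{m:tree} with these parameters within $\alpha$. This holds even when the scenarios are listed explicitly, are equally likely, and their number depends only on $\sigma$ and $\lambda$.
\end{theorem}

\section{Concluding Remarks}
Theorems~\ref{t:alg}, \ref{t:forest} and~\ref{t:hard} determine the approximability of uniform Steiner tree and Steiner forest with revocation up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Steiner tree, a large loss needs three things together: cheap reservations, expensive recourse and correlated clients. If any one of them is absent, a constant ratio is achievable.

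For non-uniform ratios our bounds do not meet. When $\lambda$ is large, the best ratio lies between $\Omega(L(\smin))$ and $O(L(\smin)^2)$. The square arises because we pay the stretch once for each sample size. Gholami and Hajiaghayi \cite{GH} avoid a similar product for terminal pairs, and it would be interesting to do the same for random terminal sets. We also leave open the non-uniform version of Steiner forest.

\end{document}
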